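# On the coefficients needed to approximate the star forest polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies approximate descriptions of the star forest polytope $SFP(G)$ in its edge variables. Nguyen, Nguyen, Nguyen and Vu state that inequalities with coefficients 0 and 1, together with non-negativity, describe $SFP(G)$ when $G$ is a 4-cactus graph. We give a counterexample on eight nodes. We then ask how large the integer coefficients of valid inequalities must be to approximate $SFP(G)$ within a factor $1+\varepsilon$.

For $0<\varepsilon\le 1/500$, we prove matching worst-case bounds in three settings. The answer is $2^{\Theta(1/\varepsilon)}$ for cactus graphs, and the lower bound already holds for 4-cactus graphs of maximum degree six. It is $\Delta^{\Theta(1/\varepsilon)}$ for graphs of maximum degree at most $\Delta$, where $\Delta\ge 6$. It is $\Theta(n/\varepsilon)$ for graphs with at most $n$ nodes, where $n\ge 1/\varepsilon$.

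**Keywords:** Spanning star forest · Polyhedral combinatorics · Cactus graph · Integrality gap

## 1 Introduction

A *star forest* of a graph $G=(V,E)$ is a set of edges that forms node-disjoint stars. Given non-negative edge weights, the Maximum Weight Star Forest Problem (MWSFP) asks for a heaviest star forest. The problem is NP-hard and was introduced by Nguyen et al. [10] for the alignment of genomic sequences. Its polytope $SFP(G)$ is the convex hull of the incidence vectors of the star forests of $G$.

Algorithmic work has dealt with approximation and with special graph classes. A $\frac12$-approximation is known for arbitrary weights [10], and a $0.803$-approximation for unit weights [2]. The problem is solvable in linear time on trees [10] and on cactus graphs [12], in which every edge lies in at most one cycle.

On the polyhedral side, Aïder et al. [1] described $SFP(G)$ for trees and cycles. For trees, coefficients 0 and 1 suffice. Nguyen, Nguyen, Nguyen and Vu [11] introduced the $M$-cactus inequalities, which also have coefficients 0 and 1. They state that these inequalities and non-negativity describe $SFP(G)$ for *4-cactus graphs*, the cactus graphs whose cycles have at most four edges. They also suggest that their results may help with approximation in general graphs.

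We determine how far descriptions with small coefficients can go. The statement of [11] fails on a 4-cactus graph with eight nodes, and no family with bounded integer coefficients repairs it. To measure the failure, we allow *all* valid inequalities with integer coefficients of absolute value at most $K$. We ask for the least $K$ that guarantees an integrality gap of at most $1+\varepsilon$. For $0<\varepsilon\le1/500$, the answers are as follows (Theorem 4).

| Class of graphs | Least sufficient $K$ |
|---|---|
| 4-cactus graphs, or all cactus graphs | $2^{\Theta(1/\varepsilon)}$ |
| Maximum degree at most $\Delta$, for $\Delta\ge6$ | $\Delta^{\Theta(1/\varepsilon)}$ |
| At most $n$ nodes, for $n\ge1/\varepsilon$ | $\Theta(n/\varepsilon)$ |

Thus 4-cactus graphs are already as difficult as arbitrary cactus graphs, or graphs of any fixed maximum degree, up to the constant in the exponent. In general graphs, no fixed $K$ brings the gap below $41/40$. The lower bounds are unconditional and place no limit on the number of inequalities or on the cost of separating them.

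The closest earlier work concerns the dominating set polytope of cactus graphs, which has facets with arbitrarily large coefficients [3,4]. Such a result does not say how much is lost by omitting those facets. Approximation by restricted inequalities has been studied for other polytopes, with a bound on the support [6] or on the pitch [7]. We know of no earlier bounds of the present kind for $SFP(G)$.

Several of our tools are borrowed. Directing each star towards its center is the facility location viewpoint of [3], and composition at cut nodes appears in [3,5]. Rothvoß and Sanità [13] used simultaneous Diophantine approximation to show that separating inequalities need large coefficients. Our upper bounds use scaling [9] and shifted weight classes, as Gupta and Peng [8] do for matchings.

Section 2 gives the counterexample. Section 3 constructs averaging gadgets and derives the lower bounds. Section 4 proves the upper bounds and the main theorem, and Section 5 lists open questions.

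We close this section with notation. Graphs are simple. For $w\in\mathbb R_+^E$, let $\mathrm{opt}_G(w)$ be the maximum weight of a star forest. The polytope $SFP(G)$ is full-dimensional and down-monotone. Hence every facet other than a non-negativity facet has the form $w^Tx\le\mathrm{opt}_G(w)$ with $w\ge0$. For an integer $K\ge1$, put

$$Q_K(G)=\{x\in\mathbb R_+^E:\ \alpha^Tx\le \mathrm{opt}_G(\alpha)\text{ for all }\alpha\in\{0,\dots,K\}^E\}.$$

Allowing negative coefficients gives the same set, because replacing them by zero preserves validity. Let $\mathrm{gap}_K(G)$ be the least $\rho\ge 1$ with $Q_K(G)\subseteq\rho\, SFP(G)$. If $E\neq\emptyset$, this is the maximum of $w^Tx/\mathrm{opt}_G(w)$ over $x\in Q_K(G)$ and nonzero $w\ge0$, and it is attained at a facet normal $w$.

A *directed star forest* is a set of arcs, obtained by directing edges, in which each node is the tail of at most one arc and no node is both a head and a tail. The underlying edge sets are exactly the star forests. Given a directed star forest $F$, a subgraph $H$ and a node $v$, we write:

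- $\ell_H(v)=1$ if $v$ is the tail of an arc of $F$ in $H$, and $\ell_H(v)=0$ otherwise;
- $o_H(v)=1$ if $v$ is the tail of an arc of $F$ outside $H$, and $o_H(v)=0$ otherwise.

If $o_H(v)=1$, then no edge of $F\cap H$ meets $v$.

## 2 A facet-defining inequality for $SFP(G)$: the weighted square

All our constructions are built from one weighted cycle.

**Definition 1.** (Square) A *square* is a 4-cycle with nodes $t,p,q,b$ in this order. The edge $tb$ has weight 2 and the other three edges have weight 1.

**Lemma 1.** *Let $S$ be a square in a graph, with weights $w$. Every directed star forest $F$ of the graph satisfies*

$$w(F\cap S)\le 2+\ell_S(b)+\ell_S(t)-o_S(t).\tag{1}$$

*Proof.* Three edges of $S$ form a path of length three, so $|F\cap S|\le2$. If $o_S(t)=0$, a weight above 2 must equal 3 and requires $tb\in F$. One end of this edge is its tail, so (1) holds. If $o_S(t)=1$, then $F\cap S\subseteq\{pq,qb\}$, and both edges can occur only if $\ell_S(b)=1$. □

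Let $G_0$ be the 4-cactus graph obtained from a square $S$ by attaching two paths $tt't''$ and $bb'b''$.

**Theorem 1.** *The inequality*

$$x(E(G_0))+x(tb)\le5\tag{2}$$

*defines a facet of $SFP(G_0)$.*

*Proof.* A directed star forest $F$ has at most $1+o_S(t)$ edges on the first path and at most $1+o_S(b)$ on the second. If $o_S(t)+o_S(b)$ equals $0$, $1$ or $2$, then $w(F\cap S)$ is at most $3$, $2$ or $1$, respectively. Hence (2) is valid.

Suppose that every star forest tight for (2) satisfies $\alpha^Tx=\beta$. Put $P=\{t't'',b'b''\}$. The union of $P$ with any of the following sets is a tight star forest:

$$\{tb,tp\},\quad\{tb,qb\},\quad\{tb,pq\},\quad\{tt',pq,qb\},\quad\{bb',pq,tp\},\quad\{tt',bb',pq\}.$$

The first three give $\alpha(tp)=\alpha(qb)=\alpha(pq)=:a$. The last three give $\alpha(tt')=\alpha(bb')=a$. The third and fourth then give $\alpha(tb)=2a$.

We may replace $t't''$ by $tt'$ in the first forest, and $b'b''$ by $bb'$ in the second. The results are again tight star forests, so both edges of $P$ have coefficient $a$. Thus $(\alpha,\beta)$ is a multiple of (2). □

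**Remark 1.** Every complete description of $SFP(G_0)$ contains a positive multiple of (2), which has both 1 and 2 as coefficients. Hence Theorem 3 of [11] does not hold as stated. Its proof uses Lemma 2 of [11], according to which all maximal star forests of an $M$-cactus have the same size. The graph $G_0$ is an $M$-cactus, but the third and fourth forests above are maximal and have four and five edges.

## 3 Lower bounds for $SFP(G)$: averaging gadgets

We construct graphs that force the value of one edge to depend on the average value of many distant edges. An inequality with small coefficients cannot express this average.

**Definition 2.** (Gadgets) A *gadget* $H$ has a root $t$, inputs $v_1,\dots,v_N$, weights $w$ and a fractional point $\bar x$. It contains $N$ squares $S_i=(t,p_i,q_i,b_i)$ that share only $t$. There are two types.

- *Type 1.* Here $N=2$, $v_i=b_i$, and there are no other edges. We set
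$$\bar x(tp_i)=\bar x(tb_i)=\tfrac25,\qquad \bar x(p_iq_i)=\tfrac35,\qquad \bar x(q_ib_i)=\tfrac15.$$
- *Type 2.* Here $N\ge2$. Each $b_i$ receives a pendant edge $b_ib_i'$. The inputs are new nodes, each adjacent to all of $b_1,\dots,b_N$. All added edges have weight 1. We set
$$\bar x(tp_i)=\bar x(p_iq_i)=\bar x(q_ib_i)=\bar x(b_ib_i')=\tfrac12,\qquad \bar x(tb_i)=\tfrac14,\qquad \bar x(b_iv_j)=\tfrac1{2N}.$$

With each type we associate two constants and two functions of $z\in[0,1]$.

| Type | $\sigma$ | $\kappa$ | $\gamma(z)$ | $\mu(z)$ |
|---|---|---|---|---|
| 1 | $2$ | $2/5$ | $2/5$ | $(3-2z)/5$ |
| 2 | $3$ | $1/4$ | $(2+z)/4$ | $(2-z)/4$ |

For both types, $w^T\bar x=\sigma N$ and $\mu$ has slope $-\kappa$.

**Lemma 2.** *In any graph containing a gadget $H$, every directed star forest $F$ satisfies*

$$w(F\cap H)\le\sigma N-N\,o_H(t)+\sum_{j=1}^N\ell_H(v_j).\tag{3}$$

*Proof.* Consider $\sum_i(\ell_{S_i}(t)-o_{S_i}(t))$. It equals $-N$ if $o_H(t)=1$, it equals $2-N\le0$ if $\ell_H(t)=1$, and it is zero otherwise. By Lemma 1, the squares contribute at most

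$$2N-N\,o_H(t)+\sum_i\ell_{S_i}(b_i).$$

This proves (3) for Type 1.

For Type 2, charge each edge $b_ib_i'$ of $F$ to $b_i$, and each edge $b_iv_j$ of $F$ to its tail. A tail meets only one edge of $F$, so $b_i$ receives at most $1-\ell_{S_i}(b_i)$ charges. The node $v_j$ receives $\ell_H(v_j)$ charges. Adding these bounds gives (3). □

We next describe a way to combine star forests. The *terminals* of a gadget are its root and inputs, and those of a square are $t$ and $b$. A *configuration* is a directed star forest with a label C, I or O on each terminal, subject to two rules: a terminal has label I exactly when it is a tail, and a terminal with label O meets no arc. Two configurations that share one terminal combine into a directed star forest whenever its two labels are (C,C), (I,O), (O,I) or (O,O).

**Lemma 3.** *Let $z_1,\dots,z_N\in[0,1]$ have mean $z$. A gadget has a random configuration such that:*

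1. *each edge $e$ is used with probability $\bar x(e)$;*
2. *the root has label C with probability $\gamma(z)$ and label O with probability $\mu(z)$;*
3. *each input $v_j$ has label C with probability $\gamma(z_j)$ and label I with probability $\mu(z_j)$.*

*Proof.* For $s\in[0,1]$, the table defines two distributions $D_1(s)$ and $D_2(s)$ on configurations of a square.

| Label of $t$ | Label of $b$ | Arcs | $5D_1(s)$ | $4D_2(s)$ |
|---|---|---|---|---|
| O | O | $p\to q$ | $2s$ | $s$ |
| O | C | $p\to q$ | $2-2s$ | $1-s$ |
| O | I | $p\to q,\ b\to q$ | $1-s$ | $1-s$ |
| C | I | $p\to t,\ b\to t$ | $2-s$ | $1-s$ |
| C | I | $p\to q,\ b\to t$ | $0$ | $s$ |
| C | C | $p\to t,\ q\to b$ | $s$ | $1+s$ |
| I | C | $p\to q,\ t\to b$ | $s$ | $0$ |

The edges $(tp,pq,qb,tb)$ have probabilities $(2,3,1,2)/5$ under $D_1(s)$ and $(2,2,2,1)/4$ under $D_2(s)$. These agree with $\bar x$ for every $s$.

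- *Type 1.* Under $D_1(s)$, the labels (C,I,O) have probabilities $(2,s,3-s)/5$ at $t$ and $(2,3-2s,2s)/5$ at $b$. Choose the labels of $t$ in $(S_1,S_2)$ to be (C,C), (I,O), (O,I) or (O,O), with respective probabilities
$$\frac25,\qquad\frac{z_1}5,\qquad\frac{z_2}5,\qquad\frac{3-z_1-z_2}5.$$
In these four cases, give the root the label C, I, I or O. Draw $S_i$ from $D_1(z_i)$ conditioned on its chosen label. Its unconditional distribution is then $D_1(z_i)$, and all three properties follow.

- *Type 2.* Under $D_2(z)$, the labels (C,I,O) have probabilities $(2+z,0,2-z)/4$ at $t$ and $(2,2-z,z)/4$ at $b$. Draw one row from $D_2(z)$ and use it in every square. This is possible because $t$ never has label I. Continue according to the label of $b$.

  - If it is C, add all arcs $b_i'\to b_i$. With probability $1-z_j/2$, give $v_j$ label I and an arc to a uniformly chosen $b_i$. Otherwise give $v_j$ label C.
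  - If it is I, give every input label C.
  - If it is O, then $z>0$. Give every input label C. Each $b_i$ sends one arc, choosing its head $v_j$ with probability $z_j/(Nz)$.

  Each pendant edge is used with probability $1/2$. The input $v_j$ has label I with probability $(2-z_j)/4$ and label C otherwise. Finally, $b_iv_j$ is used with probability
$$\frac12\Big(1-\frac{z_j}2\Big)\frac1N+\frac{z_j}{4N}=\frac1{2N}.\qquad\square$$

**Definition 3.** (Tree of gadgets) Let $T$ be a tree with root $r$, whose childless nodes $u_1,\dots,u_h$ all have depth $L\ge1$. Suppose that every other node $v$ has $N_v\ge2$ children. Fix a type, where Type 1 is allowed only if all $N_v$ equal 2.

The graph $G_T$ contains, for every internal node $v$ of $T$, a gadget $H_v$ of that type. Its root is $v$, its inputs are the children of $v$, and its other nodes are new. In addition, $G_T$ has a pendant path $rr'r''$ and pendant edges $e_i=u_iu_i'$ for $1\le i\le h$. We write $e_0=rr'$.

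Put $\pi(r)=1$, and $\pi(u)=\pi(v)/N_v$ for every child $u$ of $v$. These numbers sum to 1 at each depth. Write $\pi_i=\pi(u_i)$ and $\pi=(\pi_1,\dots,\pi_h)$. Define weights $W$ on $G_T$ by

$$W=\frac{\pi(v)}{N_v}\,w\ \text{ on }H_v,\qquad W(e_0)=W(r'r'')=1,\qquad W(e_i)=\pi_i\quad(1\le i\le h).$$

For $z_0\in[0,1]$ and $z\in[0,1]^h$, let $x[z_0;z]$ be the point that equals $\bar x$ on every gadget and has

$$x(r'r'')=1,\qquad x(e_0)=\mu(z_0),\qquad x(e_i)=1-\mu(z_i)\quad(1\le i\le h).$$

Each of the $L$ levels of gadgets contributes $\sigma$ to its weight. Therefore

$$W^Tx[z_0;z]=\sigma L+2+\kappa(\pi^Tz-z_0).\tag{4}$$

**Lemma 4.** *We have $\mathrm{opt}_{G_T}(W)\le\sigma L+2$. Moreover, $x[\pi^Tz;z]\in SFP(G_T)$ for every $z\in[0,1]^h$.*

*Proof.* Fix a directed star forest. Multiply (3) for $H_v$ by $\pi(v)/N_v$ and sum over $v$. If an internal node $u$ has parent $v$, then $o_{H_u}(u)=\ell_{H_v}(u)$, so the two terms for $u$ cancel. The gadgets therefore contribute at most

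$$\sigma L-o_{H_r}(r)+\sum_i\pi_i\ell_i,$$

where $\ell_i$ indicates that $u_i$ is a tail inside its gadget. The path $rr'r''$ contributes at most $1+o_{H_r}(r)$, and $e_i$ contributes at most $\pi_i(1-\ell_i)$. The total is at most $\sigma L+2$.

For the second claim, assign the value $z_i$ to $u_i$, and assign to each internal node the mean of its children's values. The root receives $\pi^Tz$. Draw the configurations of Lemma 3 for these values, from the root downwards. If an internal node $u$ has label C, I or O in its parent gadget, condition $H_u$ on its root having label C, O or I, respectively. By Lemma 3 the corresponding probabilities agree, so every gadget keeps its prescribed distribution.

Now add $r''\to r'$. Add $r\to r'$ when $r$ has label O, and add $u_i'\to u_i$ when $u_i$ does not have label I. The result is a directed star forest with expected incidence vector $x[\pi^Tz;z]$. □

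The next lemma bounds the gap by the error in approximating $\pi$ with a common denominator at most $K$. Put

$$\delta_K(\pi)=\min_{k\in\{1,\dots,K\}}\ \frac1k\sum_{i=1}^h\mathrm{dist}(k\pi_i,\mathbb Z)\in[0,1].$$

**Lemma 5.** *We have*

$$\mathrm{gap}_K(G_T)\ge1+\frac{\kappa\,\delta_K(\pi)}{2(\sigma L+2)}.$$

*Proof.* Write $\delta=\delta_K(\pi)$ and $x^*=x[\frac{1-\delta}2;(\frac12,\dots,\frac12)]$. By (4), $W^Tx^*=\sigma L+2+\kappa\delta/2$. By Lemma 4, it suffices to show that $x^*\in Q_K(G_T)$.

Let $\alpha$ have entries in $\{0,\dots,K\}$, and put $\alpha_i=\alpha(e_i)$. Set $z_i=1$ if $\alpha_i\ge\alpha_0\pi_i$, and $z_i=0$ otherwise. The point $y=x[\pi^Tz;z]$ belongs to $SFP(G_T)$ and differs from $x^*$ only on $e_0,\dots,e_h$. We obtain

$$\begin{aligned}
\alpha^T(y-x^*)&=\kappa\sum_{i=1}^h\alpha_i\Big(z_i-\frac12\Big)-\kappa\alpha_0\Big(\pi^Tz-\frac12+\frac\delta2\Big)\\
&=\frac\kappa2\Big(\sum_{i=1}^h|\alpha_i-\alpha_0\pi_i|-\alpha_0\delta\Big)\ \ge\ 0.
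\end{aligned}$$

The last step is immediate if $\alpha_0=0$, and follows from the definition of $\delta$ otherwise. Hence $\alpha^Tx^*\le\alpha^Ty\le\mathrm{opt}_{G_T}(\alpha)$. □

**Theorem 2.** *Let $K\ge1$ be an integer.*

**(a)** *There is a 4-cactus graph $G$ of maximum degree at most six with*
$$\mathrm{gap}_K(G)\ge1+\frac1{10(\lceil\log_2K\rceil+2)}.$$

**(b)** *For every integer $N\ge2$, there is a graph $G$ of maximum degree at most $3N$ with*
$$\mathrm{gap}_K(G)\ge1+\frac1{24\lceil\log_N(2K)\rceil+16}.$$

**(c)** *Let $2\le N_1<N_2$ be integers and put $d=N_2-N_1$. If $K\le N_1N_2/(2d)$, there is a graph $G$ with at most $12N_2+7$ nodes and*
$$\mathrm{gap}_K(G)\ge1+\frac d{192N_2}.$$

*Proof.* If all $\pi_i$ equal $1/h$ and $h\ge2K$, then $\mathrm{dist}(k\pi_i,\mathbb Z)=k/h$ for $1\le k\le K$. In this case $\delta_K(\pi)=1$.

(a) Use Type 1 and the complete binary tree of depth $L=\lceil\log_2K\rceil+1$. Every block of $G_T$ is a square or an edge, and all degrees are at most six. Lemma 5 gives the bound.

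(b) Use Type 2 and the complete $N$-ary tree of depth $L=\lceil\log_N(2K)\rceil$. Nodes of $T$ have degree at most $3N$ in $G_T$. The other nodes have degree at most $N+3\le3N$. Again Lemma 5 gives the bound.

(c) Use Type 2 with $L=2$. Let the root have two children, which have $N_1$ and $N_2$ children. The graph has $13+6(N_1+N_2)\le12N_2+7$ nodes. For $1\le k\le K$, let $j_1$ and $j_2$ be integers nearest to $k/(2N_1)$ and $k/(2N_2)$. Then

$$R:=\sum_i\mathrm{dist}(k\pi_i,\mathbb Z)=|k/2-j_1N_1|+|k/2-j_2N_2|.$$

If $j_2=0$, then $R\ge k/2$. Otherwise $j_2N_2\le k\le3j_2N_2$, and so $j_2d\le Kd/N_2\le N_1/2$. It follows that

$$R\ge|j_2N_2-j_1N_1|\ge\mathrm{dist}(j_2d,N_1\mathbb Z)=j_2d\ge\frac{kd}{3N_2}.$$

Thus $\delta_K(\pi)\ge d/(3N_2)$, and Lemma 5 completes the proof. □

**Remark 2.** Taking $N=2K$ in (b) gives a graph on $12K+3$ nodes with $\mathrm{gap}_K(G)\ge41/40$.

## 4 Approximate description of $SFP(G)$ with bounded coefficients

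A *block* is a maximal 2-connected subgraph or a bridge. We consider graphs in which every block, viewed as a graph on its own, has maximum degree at most $\Delta$. Cactus graphs satisfy this condition with $\Delta=2$, however large their degrees are.

The proof separates the edges into classes of comparable weight. The main difficulty is that a node may lie in arbitrarily many blocks. We handle it through a property of facets.

In the next three lemmas, $G$ is a connected graph of this kind and $w^Tx\le\omega$ is a facet of $SFP(G)$ with $w>0$ on all edges. We abbreviate $\mathrm{opt}_H(w)$ to $\mathrm{opt}(H)$. For a node $v$ and a block $B$ containing it, put

$$\lambda(v)=\omega-\mathrm{opt}(G-v),\qquad m(v,B)=\max\{w(e):e\in E(B),\ e\text{ meets }v\}.$$

A *branch* at $v$ is the subgraph induced by $v$ and one component of $G-v$. Each branch at $v$ contains exactly one block through $v$.

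**Lemma 6.** *We have $\sum_v\lambda(v)\le2\omega$ and $\sum_{(v,B)}m(v,B)\le4\omega$.*

*Proof.* Fix an optimal star forest. The weight of its edges at $v$ is at least $\lambda(v)$, which gives the first bound.

Order the edges by weight, breaking ties in a fixed way. For each pair $(v,B)$, select the largest edge of $B$ at $v$. Every cycle lies in one block, and its smallest edge is selected by neither end. Hence the selected edges form a forest. A forest is a union of two star forests, and each edge is selected at most twice. This gives the second bound. □

**Lemma 7.** *For each node $v$, at most one block $B$ through $v$ has $m(v,B)<\lambda(v)$.*

*Proof.* Suppose that $B_1$ and $B_2$ are two such blocks, with branches $D_1$ and $D_2$. Put $a_i=\mathrm{opt}(D_i-v)$. Let $c_i\ge a_i$ be the maximum weight of a directed star forest of $D_i$ in which $v$ is not a tail.

Let $F$ be any optimal directed star forest. The node $v$ is not the tail of an arc in $B_1$ or $B_2$, since deleting that arc would give $\mathrm{opt}(G-v)>\omega-\lambda(v)$. By optimality, the pair $(w(F\cap D_1),w(F\cap D_2))$ therefore equals $(a_1,a_2)$ if $v$ is a tail, and $(c_1,c_2)$ otherwise.

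Put $(s_1,s_2)=(c_2-a_2,c_1-a_1)$, or $(1,0)$ if both differences vanish. Then

$$s_1w(F\cap D_1)-s_2w(F\cap D_2)$$

has the same value for all optimal $F$. This nonzero linear form is constant on the facet, so it is a nonzero multiple of $w$. But it is non-negative on the edges of $D_1$ and non-positive on those of $D_2$, which contradicts $w>0$. □

To *detach* a pair $(v,B)$ is to replace $v$, in the edges of $B$, by a new copy of $v$. The edge set is otherwise unchanged, and every star forest remains a star forest.

**Lemma 8.** *If $G'$ is obtained by detaching a set $\mathcal P$ of pairs, then*

$$\mathrm{opt}(G')\le\omega+\sum_{(v,B)\in\mathcal P}\min\{\lambda(v),\,\Delta\, m(v,B)\}.$$

*Proof.* Suppose that a graph is the union of subgraphs $J_1$ and $J_2$ that share only $v$. Its optimum is at least $\mathrm{opt}(J_1-v)+\mathrm{opt}(J_2)$, and symmetrically. Hence making the two subgraphs disjoint increases the optimum by at most

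$$\min_{i=1,2}\big(\mathrm{opt}(J_i)-\mathrm{opt}(J_i-v)\big).\tag{5}$$

Next, let $D$ be a union of branches of $G$ at $v$, or the single node $v$. We have $\omega\ge\mathrm{opt}(D)+\mathrm{opt}(G-V(D))$ and $\mathrm{opt}(G-v)=\mathrm{opt}(D-v)+\mathrm{opt}(G-V(D))$. Therefore

$$\mathrm{opt}(D)-\mathrm{opt}(D-v)\le\lambda(v).\tag{6}$$

Fix a node $r$, and detach the pairs $(v,B)$ in non-decreasing order of the distance from $r$ to $v$ in $G$. Call a branch at $v$ *lower* if its component of $G-v$ does not contain $r$. When $(v,B)$ is processed, the lower branches still attached to $v$ are unchanged.

If $B$ lies in a lower branch, let $J_1$ be that branch. Otherwise let $J_1$ consist of $v$ and all lower branches still attached to it. Let $J_2$ be the rest of the current graph, including $v$. In both cases, detaching $(v,B)$ makes $J_1$ and $J_2$ disjoint.

By (5) and (6), the increase is at most $\lambda(v)$. In one of $J_1$ and $J_2$, all edges at $v$ belong to $B$. So (5) also bounds the increase by $\Delta\,m(v,B)$. □

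**Theorem 3.** *Let every block of $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. If $\ln K>1+2\ln\Delta$, then*

$$\mathrm{gap}_K(G)\le1+\frac{11+4\ln\Delta}{\ln K-1-2\ln\Delta}.$$

*Proof.* Let $x\in Q_K(G)$, and let $w^Tx\le\omega$ be a facet with $w\ge0$. Restrict to the support of $w$. The inequality remains a facet, the restriction of $x$ belongs to the corresponding $Q_K$, and degrees within blocks do not increase. The support is connected, since otherwise the inequality would be the sum of two valid inequalities with disjoint supports. Thus Lemmas 6–8 apply.

Put $\Lambda=\ln K$ and choose $\theta$ uniformly in $[0,1)$. Partition the positive reals into the *bands* $[K^{j+\theta},K^{j+1+\theta})$, $j\in\mathbb Z$. Let $\tau(y)$ be the left end of the band containing $y$. Since $\ln(y/\tau(y))$ is uniform on $[0,\Lambda)$, we have

$$\mathbb E\,\tau(y)\le\frac y\Lambda,\qquad \Pr[\tau(y)\ne\tau(y')]\le\frac{|\ln(y/y')|}\Lambda.\tag{7}$$

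We also use the inequality

$$\ln s\le\ln\Delta+s/\Delta\qquad(s>0).\tag{8}$$

*Step 1: detaching blocks.* Detach $(v,B)$ whenever $\lambda(v)=0$, or $\lambda(v)$ and $m(v,B)$ lie in different bands. Call the result $G'$. We bound the expected contribution of a pair to Lemma 8, writing $\lambda=\lambda(v)$ and $m=m(v,B)$. It is zero if $\lambda=0$. Otherwise there are two cases.

- *Case 1: $\lambda\le m$.* By (7), the contribution is at most $\lambda\ln(m/\lambda)/\Lambda\le m/\Lambda$.
- *Case 2: $m<\lambda$.* By (7) and (8), it is at most
$$\min\{\lambda,\Delta m\}\,\frac{\ln(\lambda/m)}\Lambda\le\frac{(1+\ln\Delta)\lambda}\Lambda.$$

By Lemma 7, Case 2 occurs at most once at each node. Lemma 6 now gives

$$\mathbb E\,\mathrm{opt}(G')\le\omega+\frac{6+2\ln\Delta}\Lambda\,\omega.\tag{9}$$

*Step 2: discarding and rounding.* Discard an edge $e$ of a block $B$ if, for an end $v$ of $e$, the numbers $w(e)$ and $m(v,B)$ lie in different bands. By (7), (8) and $x(e)\le1$, the expected value of $w(e)x(e)$ discarded because of $v$ is at most

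$$\frac{w(e)x(e)}\Lambda\ln\frac{m(v,B)}{w(e)}\le\frac1\Lambda\Big(w(e)x(e)\ln\Delta+\frac{m(v,B)}\Delta\Big).$$

Each edge has two ends, and each pair $(v,B)$ accounts for at most $\Delta$ edges. By Lemma 6, these bounds sum to at most $(2\ln\Delta\cdot w^Tx+4\omega)/\Lambda$.

Set $w'(e)=0$ on discarded edges. On every other edge, let $w'(e)$ be $w(e)$ rounded down to a multiple of $\tau(w(e))$. By (7), rounding loses at most $w^Tx/\Lambda$ in expectation. Hence

$$\mathbb E\,(w-w')^Tx\le\frac{(1+2\ln\Delta)\,w^Tx+4\omega}\Lambda.\tag{10}$$

*Step 3: combining the bands.* Let $E_\tau$ be the set of retained edges $e$ with $\tau(w(e))=\tau$. On $E_\tau$, the vector $w'/\tau$ has integer entries at most $K$. Since $x\in Q_K(G)$, there is a star forest $F_\tau\subseteq E_\tau$ of $G$ with

$$\sum_{e\in E_\tau}w'(e)x(e)\le w'(F_\tau)\le w(F_\tau).$$

By Step 1, all blocks that meet at a node of $G'$ have their values $m(v,B)$ in one band. By Step 2, the weights of all retained edges at that node lie in this band. Thus the sets $F_\tau$ are node-disjoint star forests of $G'$, and

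$$w'^Tx\le\mathrm{opt}(G').$$

Taking expectations and using (9) and (10), we obtain

$$(\Lambda-1-2\ln\Delta)\,w^Tx\le(\Lambda+10+2\ln\Delta)\,\omega.$$

This is the required bound. □

For a class $\mathcal G$ of graphs, let $K(\mathcal G,\varepsilon)$ be the least $K$ such that $\mathrm{gap}_K(G)\le1+\varepsilon$ for every $G\in\mathcal G$. We can now prove the main result.

**Theorem 4.** *Let $0<\varepsilon\le1/500$. The following hold with absolute implied constants.*

**(a)** *If $\mathcal G$ is a class of cactus graphs that contains all 4-cactus graphs of maximum degree at most six, then $K(\mathcal G,\varepsilon)=2^{\Theta(1/\varepsilon)}$.*

**(b)** *If $\Delta\ge6$ is an integer and $\mathcal G$ is the class of graphs of maximum degree at most $\Delta$, then $K(\mathcal G,\varepsilon)=\Delta^{\Theta(1/\varepsilon)}$.*

**(c)** *If $n\ge1/\varepsilon$ is an integer and $\mathcal G$ is the class of graphs with at most $n$ nodes, then $K(\mathcal G,\varepsilon)=\Theta(n/\varepsilon)$.*

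*Proof.* We begin with the upper bounds. By Theorem 3, the gap is at most $1+\varepsilon$ whenever $\ln K\ge(12+6\ln\Delta)/\varepsilon$. This covers (b), and also (a) with $\Delta=2$.

For (c), let $w\ge0$ be nonzero. Put $\tau=\max_ew(e)/K$ and $\alpha(e)=\lfloor w(e)/\tau\rfloor$. Every $x\in Q_K(G)$ satisfies $x(E)\le n-1$, and $\max_ew(e)\le\mathrm{opt}_G(w)$. Hence

$$w^Tx\le\tau\,\alpha^Tx+\tau\,x(E)\le(1+n/K)\,\mathrm{opt}_G(w).$$

So $K=\lceil n/\varepsilon\rceil$ suffices.

For the lower bounds, write $K=K(\mathcal G,\varepsilon)$.

(a) Theorem 2(a) gives $\log_2K\ge\frac1{10\varepsilon}-3\ge\frac1{11\varepsilon}$.

(b) Put $N=\lfloor\Delta/3\rfloor$ and $L=\lceil\log_N(2K)\rceil$. Theorem 2(b) gives $24L+16\ge1/\varepsilon$. Moreover, $N^{L-1}<2K\le NK$ and $\Delta\le3N+2\le N^3$. Therefore

$$K>N^{L-2}\ge N^{1/(24\varepsilon)-3}\ge\Delta^{1/(90\varepsilon)}.$$

(c) Put $N_2=\lfloor n/13\rfloor$, $d=\lfloor192\varepsilon N_2\rfloor+1$ and $N_1=N_2-d$. Since $n\ge1/\varepsilon\ge500$, we have

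$$N_2\ge n/14,\qquad 12N_2+7\le n,\qquad d\le16\varepsilon n\le N_2/2.$$

In particular, $N_1\ge N_2/2\ge2$. As $d/(192N_2)>\varepsilon$, Theorem 2(c) forces

$$K>\frac{N_1N_2}{2d}\ge\frac{n}{12544\,\varepsilon}.\qquad\square$$

## 5 Conclusions

Coefficients 0 and 1 describe the star forest polytope of a tree. For 4-cactus graphs, even a $(1+\varepsilon)$-approximate description can require coefficients exponential in $1/\varepsilon$, and coefficients of that order suffice for all cactus graphs. We also obtained matching bounds in terms of the maximum degree $\Delta\ge6$ and the number of nodes $n\ge1/\varepsilon$. These results concern descriptions in the edge variables and do not restrict extended formulations.

We have not determined the constant in the exponent for cactus graphs, or the growth of $K(\mathcal G,\varepsilon)$ for planar graphs of unbounded degree. It would also be of interest to find the limit of $\sup_G\mathrm{gap}_K(G)$ as $K\to\infty$, which is at least $41/40$ by Remark 2.
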